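# Sharing the Cost of Exploration in Constrained Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best arm identification with $K$ arms and $N$ feasibility constraints, where performance and each constraint are tested separately. Cai and Kandasamy (2025) gave an algorithm that is optimal up to constants as the error probability $\delta$ tends to zero. At fixed $\delta$, their bound charges each arm eliminated as infeasible for a search through all its constraints. They asked how much of this exploration is necessary.

We answer this up to universal constants, for every Gaussian instance and every $\delta\le0.1$, when the constraints of each arm are labelled independently at random. We then give one algorithm that learns across arms how to search. Its exploration cost is within a constant factor of the best fixed search schedule, plus a learning term with no factor of $K$. Its bound is never more than a constant times the earlier one, can improve $KN$ to $\widetilde O(K+N)$, and has the exact optimal constant as $\delta\to0$. For margins of equal size, a second lower bound shows that the resulting min-sum set cover cost is unavoidable.

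## 1 INTRODUCTION

In fixed-confidence best arm identification (BAI), a learner samples unknown distributions until it can name the best one with error probability at most $\delta$. Cai and Kandasamy (2025) added $N$ feasibility constraints per arm, each measured by its own test. A drug candidate, for example, goes through separate assays, and the goal is the most potent candidate that passes every safety assay. Their main theorem bounds the expected number of tests by $O(H\log(1/\delta))$ plus terms of lower order as $\delta\to0$, where $H$ is a sum of inverse squared gaps.

At fixed $\delta$ the lower order terms can dominate. They can exceed $KN$, and they diverge when the two largest constraint means of an infeasible arm approach each other. These terms pay for *exploration*: a violated constraint must be found before it can be verified.

Two simple strategies show the difficulty. The first searches each arm from scratch. It is wasteful when many arms fail the same test, because it rediscovers that test every time. The second retries the tests that earlier arms failed. It is wasteful when arms fail for unrelated reasons. A good algorithm must learn which situation it faces, how many constraints to examine at once, and how precisely.

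Our **main contributions** are:

1. *Lower bounds.* Theorem 1 determines the complexity of every Gaussian instance when constraint labels are unrelated across arms. This answers the open question of Cai and Kandasamy. Theorem 2 gives a min-sum set cover lower bound when the labels are shared.
2. *Algorithm and upper bound.* Theorem 3, our main result, competes with every fixed search schedule at once. The algorithm is always within logarithmic factors of Theorem 1. When arms share violated constraints, it can be polynomially faster than any method that treats their labels as unrelated.
3. *A limit on adaptation.* In ordinary BAI, not knowing the gaps costs one additive iterated-logarithm term. Proposition 5 shows that here this factor can multiply the whole complexity.

### 1.1 Related Work

The closest work is Cai and Kandasamy (2025), whose model we use. Katz-Samuels and Scott (2019) observe all measurements of an arm together.

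For $K=1$, the task is to decide whether some mean exceeds a threshold (Kaufmann et al. 2018; Tabata et al. 2020; see also Castro 2014). Li and Cheung (2026) study the version in which such a mean must also be named. Their bounds match up to polylogarithmic factors, and their trade-off between the size and number of violations reappears in (2). Their lower bound needs $\delta<\min\{10^{-8},1/(64m^2)\}$ for $m$ violations. It does not apply here, since our learner need not name a violation.

Gap entropy is due to Chen and Li (2016). Their conjectures for ordinary BAI were proved by Aronow et al. (2026) and Yao et al. (2026), building on Chen et al. (2017). Lemma 7 extends the two-coordinate change of measure in those two proofs to events of small probability. Lower bounds that swap labels appear in Simchowitz et al. (2017).

Our algorithm combines several known devices:

- separate search and verification (Karnin 2016);
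- optimism without a union bound over arms (Jamieson et al. 2014);
- error probabilities proportional to work (Chen et al. 2017);
- recommending a randomly chosen play (Bubeck et al. 2009);
- random subsets of geometric sizes (Katz-Samuels and Jamieson 2020).

Learning a schedule online, and running an action with probability inverse to its cost, come from Streeter and Golovin (2008). Our weight update is a linear reward–inaction rule, analysed like Exp3 (Auer et al. 2002). For min-sum set cover, see Feige et al. (2004).

Exact asymptotic constants are known for general identification problems in exponential families (Garivier and Kaufmann 2016; Degenne and Koolen 2019). What we add there is to attain the constant together with the finite-$\delta$ bound.

## 2 PROBLEM SETUP

Arm $i\in[K]$ has independent 1-sub-Gaussian distributions with means $\mu_{i0},\dots,\mu_{iN}\in[0,1]$, where $N\ge1$. The *performances* $\mu_{i0}$ are distinct. The *margins* $x_{i\ell}=\mu_{i\ell}-\frac12$, $\ell\in[N]$, are nonzero. Arm $i$ is feasible if its set of violated constraints $V_i=\{\ell:x_{i\ell}>0\}$ is empty. The answer $i^\star$ is the feasible arm of highest performance, or $K+1$ if there is none.

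An algorithm samples one distribution per round and answers after $\tau$ rounds. It is *$\delta$-correct* if, on every instance, it stops almost surely and errs with probability at most $\delta$. We assume $\delta\le0.1$ and write $L=\log(1/\delta)$. Gaussian instances have unit variances. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $C,C_1,C_2$ denote universal constants.

Define
$$\Gamma_{i\ell}=x_{i\ell}^{-2},\quad g_i=\max_\ell x_{i\ell}^+,\quad \Delta_i=(\mu_{i^\star0}-\mu_{i0})^+,\quad \phi_i=\Delta_i^{-2},\quad \theta=\sum_\ell\Gamma_{i^\star\ell},$$
with $0^{-2}=\min\emptyset=\infty$. If $i^\star=K+1$, then $\Delta_i=0$ and terms involving the constraints of $i^\star$ are zero. Put
$$H=\theta+\sum_{i\ne i^\star}\max(\Delta_i,g_i)^{-2}.$$
This is within a factor of two of the complexity defined by Cai and Kandasamy.

## 3 LOWER BOUND

Suppose an arm violates $m$ constraints by $\varepsilon$ and satisfies the others by $\varepsilon$. Verifying a violation takes about $L/\varepsilon^2$ samples, and finding one by random trials takes about $N/(m\varepsilon^2)$. We now extend this count to arbitrary margins.

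Say that $h>0$ has *scale* $r\in\mathbb Z$ if $4^r\le h<4^{r+1}$. For a finite list $h$ of positive numbers, let $w_r$ be the sum of its entries of scale $r$, and set
$$\Psi(h)=\sum_r w_r\log\frac{e\sum_s w_s}{w_r}.$$
Thus $\Psi(h)$ is the sum of the list times one plus its gap entropy. For $\ell\in V_i$, define
$$c_i(n)=\Psi\Big(\big(n\wedge(x_{ik}^-)^{-2}\big)_{k\in[N]}\Big),\qquad m_{i\ell}=|\{k:x_{ik}\ge x_{i\ell}\}|,\qquad S_{i\ell}=\frac{c_i(\Gamma_{i\ell})}{m_{i\ell}},\tag{1}$$
with $c_i(0)=0$. Here $S_{i\ell}\ge\Gamma_{i\ell}$ is the cost of finding a violation about as large as $x_{i\ell}$. The complexities of an arm and of the instance $\nu$ are
$$D_i=\min\Big\{\phi_iL,\ \min_{\ell\in V_i}(\Gamma_{i\ell}L+S_{i\ell})\Big\},\qquad \mathcal C_\delta(\nu)=\theta L+\Psi\big((\Gamma_{i^\star\ell})_\ell\big)+\sum_{i\ne i^\star}D_i.\tag{2}$$

Let $\overline{\mathbb E}_\nu$ denote expectation after an independent, uniformly random relabelling of each arm's constraints. Some averaging is needed, since otherwise an algorithm could have the violated labels built in.

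**Theorem 1.** *For every Gaussian instance $\nu$, the infimum of $\overline{\mathbb E}_\nu[\tau]$ over $\delta$-correct algorithms is $\asymp\mathcal C_\delta(\nu)$.*

In applications, constraint $\ell$ is the same test for every arm, so we also want a bound that keeps the constraint labels fixed. For a set $I$ of infeasible arms, the *min-sum set cover* value is
$$\mathrm{MSC}(I)=\min_{\text{orderings of }[N]}\ \sum_{i\in I}(\text{position of the first element of }V_i).$$

**Theorem 2.** *Let $\nu$ be Gaussian and $I=\{i\ne i^\star:\Delta_i=0\}$. Suppose $|x_{i\ell}|=\varepsilon$ for all $i\in I$ and $\ell\in[N]$. Reassign the rows $(x_{i\ell})_\ell$ uniformly at random among the arms of $I$. Then every $\delta$-correct algorithm has average expected cost $\gtrsim\mathrm{MSC}(I)/\varepsilon^2$.*

Finally, with $0/0=0$, let
$$T^\star=2\theta+\min\Big\{u+\sum_{i\ne i^\star}(v_i+w_i):\ u,v_i,w_i\ge0,\ \ \Delta_i^2\frac{uv_i}{u+v_i}+g_i^2w_i\ge2\ \ \forall i\ne i^\star\Big\}.\tag{3}$$
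We have $2H\le T^\star\le8H$. For the upper bound, take $v_i=4/\Delta_i^2$ or $w_i=2/g_i^2$, according to which gap is larger, and $u=\max_iv_i$. The usual change of measure gives $\mathbb E_\nu[\tau]\ge T^\star\log\frac1{2.4\delta}$ on Gaussian instances. Appendix A proves these lower bounds.

## 4 ALGORITHM AND UPPER BOUND

The algorithm repeatedly nominates an answer and tries to certify it. Every empirical mean below uses fresh samples. An *empirical margin* is an empirical mean minus $\frac12$.

**Race with budget $B$.** Each item starts at level $0$ with index $+\infty$. Repeatedly *probe* an item of largest index at its current level, replace its index by the value returned, and raise its level by one. Draw $t$ uniformly from $[B]$ in advance. Stop at the $t$-th sample and return the item being probed.

**Pick$(J,B)$.** This is a race with budget $B$ among a set $J$ of constraints of one arm. The $j$-th probe made at level $r$, counted over all items, takes $\lceil2\cdot4^r\lambda\rceil$ samples, where
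$$\lambda=\log\big(100\max\{1,B/(j4^r)\}\big).$$
It returns the empirical margin plus $2^{-r}$.

**Rules.** Given an arm and a budget $n$, a *rule* proposes a constraint. Each rule has a *price* for each pair $(i,\ell)$ with $\ell\in V_i$.

- *Fixed rule $k\in[N]$* proposes $k$. Its price is $\Gamma_{i\ell}$ if $k=\ell$, and $\infty$ otherwise.
- *Random rule $a\in\{0,\dots,\lfloor\log_2N\rfloor\}$* puts each constraint in $J$ independently with probability $\min\{1,5\cdot2^{-a}\}$. It proposes Pick$(J,n)$, or any constraint if $J$ is empty. Its price is $c_i(\Gamma_{i\ell})/2^a$ if $2^a\le m_{i\ell}$, and $\infty$ otherwise.

We use three *libraries* of rules: random rule $0$ alone, all random rules, and all rules. Their sizes are at most $1$, $\log_2(2N)$ and $2N$.

The remaining routines have a parameter $\alpha\le0.01$. At level $r\ge0$, put
$$b=2^r,\qquad\alpha_r=\alpha/(r+2)^2,\qquad\varepsilon_r=\sqrt{8\log(3/\alpha_r)/b}.$$
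A mean of $b$ samples errs by at least $\varepsilon_r/2$ in a given direction with probability at most $\alpha_r/3$.

**Test$(i,r)$.** Do the following for each library. Let $M$ be its size and $\beta=\lceil b/M\rceil$. An *action* is a pair $(s,j)$ of a rule and an integer $0\le j\le\lceil\log_2M\rceil$. Let $A$ be the number of actions. Keep a distribution $p$ on actions, initially uniform and **shared by all arms** tested at this level with this library.

1. Repeat the following *step* until exactly $1000b$ samples have been taken, interrupting the last step.
   - Draw $(s,j)$ from the equal mixture of $p$, the uniform distribution on actions, and the uniform distribution on actions with $j=0$.
   - With probability $1-2^{-j}$, end the step. Otherwise run rule $s$ with budget $n=2^j\beta$.
   - For $n'=n,2n,4n,\dots$, sample the proposed constraint $n'$ times. End the step once an empirical margin is below $\varepsilon_r+3/\sqrt{n'}$.
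2. Add $1/A$ to the weight in $p$ of the last step's action, and divide $p$ by $1+1/A$.
3. Choose one of the $1000b$ samples uniformly and *select* the constraint it came from. Sample this constraint $b$ times. *Flag* arm $i$ if the empirical margin exceeds $\varepsilon_r/2$.

Test takes $3003\cdot2^r$ samples and flags a feasible arm with probability at most $\alpha_r$. The weights are reset at the start of each call to the next two routines.

**Nominate$(B)$.** Race the items $1,\dots,K+1$ with budget $B$ and $\alpha=0.01$. A level-$r$ probe of arm $i$ runs Test$(i,r)$ and returns $-\infty$ if $i$ is flagged. Otherwise it returns the mean of $2^r$ performance samples plus $\varepsilon_r/2$. A probe of $K+1$ takes one arbitrary sample and returns $-1$.

**Certify$(q,\alpha)$.** Run each of the following tasks at levels $r=0,1,\dots$ until it passes, using $2^r$ samples per empirical mean.

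- If $q\le K$, each constraint of $q$ has a task. It passes when the empirical margin is below $-\varepsilon_r/2$.
- Each arm $i\ne q$ has a task. It passes when Test$(i,r)$ flags $i$. If $q\le K$, it also passes when the empirical performance of $q$ exceeds that of $i$ by more than $\varepsilon_r$.

Let $t_q\in\{N+K-1,K\}$ be the number of tasks.

> **Algorithm 1.**
> 1. Run the pilot of Appendix B.3, and return its answer if it gives one. It serves only to obtain the exact constant in (5).
> 2. For $k=1,2,\dots$, set $q=\text{Nominate}(2^k)$ and $j=k-\lceil\log_2t_q\rceil$. If $j\ge1$, run Certify$(q,\delta/(16j^2))$ for at most $2^k$ samples, and return $q$ if all tasks pass.

### 4.1 Upper bound

A *schedule* $\sigma$ is a finite list of pairs (rule, positive budget). It describes a search protocol applied to every arm. Let $|\sigma|$ be its total budget, and let $M_\sigma$ be the size of the smallest library containing its rules. Let $t_\sigma(i,\ell)$ be the total budget of the shortest prefix containing an entry whose budget is at least its rule's price for $(i,\ell)$. If there is no such entry, $t_\sigma(i,\ell)=\infty$. Put
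$$\Lambda_\delta(h)=h\Big(\log\frac1\delta+\log\log(16h)\Big),\qquad\kappa_{i\ell}=\min\{m_{i\ell},\log_2(2N)\},$$
$$d_i(\delta)=\min\Big\{\Lambda_\delta(\phi_i),\ \min_{\ell\in V_i}\Big[\Lambda_\delta(\Gamma_{i\ell})+\min\{\kappa_{i\ell}S_{i\ell},\,t_\sigma(i,\ell)\}\Big]\Big\}.$$

**Theorem 3.** *Algorithm 1, which is given only $K$, $N$ and $\delta$, is $\delta$-correct. For every sub-Gaussian instance and every schedule $\sigma$, including the empty one,*
$$\mathbb E[\tau]\lesssim G(\delta):=\sum_\ell\Lambda_\delta(\Gamma_{i^\star\ell})+\sum_{i\ne i^\star}d_i(\delta)+M_\sigma\log^3(2M_\sigma)\,|\sigma|.\tag{4}$$
*Moreover,*
$$\limsup_{\delta\to0}\frac{\mathbb E[\tau]}{\log(1/\delta)}\le T^\star.\tag{5}$$

**Corollary 4.** *Fix minimizers in (2). Let $h$ be the largest of the $\Gamma_{i^\star\ell}$ and the chosen $\phi_i$ and $\Gamma_{i\ell}$. Let $S$ be the largest chosen $S_{i\ell}$, or $0$ if none is chosen.*

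*(a) On every instance, $\mathbb E[\tau]\lesssim(\log(2N)+\log\log(16h))\,\mathcal C_\delta(\nu)$.*

*(b) If $\lfloor\log_2m_{i\ell}\rfloor$ takes only $k$ values on the chosen pairs, then*
$$\mathbb E[\tau]\lesssim(k+\log\log(16h))\,\mathcal C_\delta(\nu)+kS\log^2(2N).$$

*(c) If no arm is feasible and all margins are $\pm\varepsilon$, then*
$$\mathbb E[\tau]\lesssim K\Lambda_\delta(\varepsilon^{-2})+\varepsilon^{-2}\big(\mathrm{MSC}([K])+sN\log^3(2N)\big),$$
*where the first $s\le N$ constraints of an optimal ordering meet every $V_i$.*

*Proof.* For (a), use the empty schedule. For (b), list the $k$ relevant random rules with budget $1$, then with budget $2$, and keep doubling until the budget reaches $2S$. The relevant prices are at most $2S_{i\ell}$, so $t_\sigma(i,\ell)\le8kS_{i\ell}$ and $|\sigma|\le8kS$. For (c), list the $s$ fixed rules in order, each with budget $\varepsilon^{-2}$. ∎

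In (b), the dependence on $\log N$ multiplies the search cost of only one arm. In (c), the set cover term matches Theorem 2.

**Comparison with the earlier bound.** Take $\sigma$ empty and assume distinct constraint means, as Cai and Kandasamy do. The most violated constraint $\ell$ of an arm has $\kappa_{i\ell}=1$ and
$$S_{i\ell}\le(1+\log N)\Big(\Gamma_{i\ell}+4\sum_{k\ne\ell}(x_{i\ell}-x_{ik})^{-2}\Big).$$
Up to a constant, their Theorem 2 pays at least this for each arm that it charges to infeasibility. It also has logarithms where $\Lambda_\delta$ has iterated logarithms. So (4) is at most a constant times their bound. It has no $\log K$ factor and does not diverge at ties.

**Gap between the lower and upper bounds.** The factor $M_\sigma$ in the learning term is necessary for the largest library. For $K=1$, margins $\pm\frac14$ and one violation, each labelling has a schedule with $|\sigma|=16$, yet Theorem 1 gives average cost $\gtrsim N$.

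An iterated logarithm is needed even for one distribution (Farrell 1964). In ordinary BAI it can be confined to an additive term depending only on the smallest gap (Aronow et al. 2026; Yao et al. 2026). Since $N$ is arbitrary in the next result, that is impossible here.

**Proposition 5.** *For all $K,N$ and every $0.1$-correct algorithm, some Gaussian instance with all margins and performance differences at least $4^{-K}$ in absolute value satisfies $\overline{\mathbb E}_\nu[\tau]\gtrsim\log(2K)\,\mathcal C_{0.1}(\nu)$ and $\mathcal C_{0.1}(\nu)\ge N$.*

**Proof sketch of Theorem 3.** A step of Test that finds a large violation is likely to run until time expires, and its action is then rewarded. Each call gives one reward per library. A potential argument therefore bounds the number of steps spent on arms that a short schedule could handle. Each step wastes few samples, so for most such arms a random sample comes from a real violation. The number of surviving arms then shrinks faster than the budgets grow. The full proof is in Appendix B.

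## 5 EXAMPLES

These comparisons are analytic; we report no simulations. Take margins $\pm\frac14$ and no feasible arm. The earlier algorithm starts by sampling every distribution, so it uses $\Omega(K(L+N))$ samples in both cases.

| Violations | $\mathcal C_\delta(\nu)$, up to constants | Bound for Algorithm 1 |
|---|---|---|
| Each arm violates its own set of $m$ constraints | $K(L+N/m)$ | $K(L+N/m)+(N/m)\log^2(2N)$ |
| All arms violate the same single constraint | $K(L+N)$ | $KL+N\log^3(2N)$ |

In the first row, Algorithm 1 matches Theorem 1 up to a constant once $K\ge\log^2(2N)$. In the second, for fixed $\delta$ and $K\ge N\log^3(2N)$, it saves a factor of order $N$ over every algorithm that is invariant under separate relabellings of the arms' constraints.

## 6 CONCLUSION

Exploration costs add across arms when constraint labels are unrelated, and they can be shared when the labels are aligned. One algorithm handles both cases and is exactly optimal as $\delta\to0$ on Gaussian instances. We have not optimized its finite-$\delta$ constants. It remains open to characterize every instance under a relabelling of the arms and one common relabelling of the constraints.

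## References

- Aronow, Kallus, Lopatto (2026). A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.
- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Bubeck, Munos, Stoltz (2009). Pure exploration in multi-armed bandits problems. *ALT*.
- Cai, Kandasamy (2025). Constrained best arm identification with tests for feasibility. arXiv:2511.09808.
- Castro (2014). Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli*.
- Chen, Li (2016). Open problem: Best arm identification: almost instance-wise optimality and the gap entropy conjecture. *COLT*.
- Chen, Li, Qiao (2017). Towards instance optimal bounds for best arm identification. *COLT*.
- Degenne, Koolen (2019). Pure exploration with multiple correct answers. *NeurIPS*.
- Farrell (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*
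- Feige, Lovász, Tetali (2004). Approximating min sum set cover. *Algorithmica*.
- Garivier, Kaufmann (2016). Optimal best arm identification with fixed confidence. *COLT*.
- Jamieson, Malloy, Nowak, Bubeck (2014). lil'UCB: An optimal exploration algorithm for multi-armed bandits. *COLT*.
- Karnin (2016). Verification based solution for structured MAB problems. *NeurIPS*.
- Katz-Samuels, Jamieson (2020). The true sample complexity of identifying good arms. *AISTATS*.
- Katz-Samuels, Scott (2019). Top feasible arm identification. *AISTATS*.
- Kaufmann, Cappé, Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.
- Kaufmann, Koolen, Garivier (2018). Sequential test for the lowest mean: from Thompson to Murphy sampling. *NeurIPS*.
- Li, Cheung (2026). Closing the gap on the sample complexity of 1-identification. arXiv:2601.15620.
- Simchowitz, Jamieson, Recht (2017). The simulator: understanding adaptive sampling in the moderate-confidence regime. *COLT*.
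- Streeter, Golovin (2008). An online algorithm for maximizing submodular functions. *NeurIPS*.
- Tabata, Nakamura, Honda, Komatsuzaki (2020). A bad arm existence checking problem. *Machine Learning*.
- Yao, Zhao, Zhou (2026). Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703.

# Appendix

Appendix C collects the change-of-measure facts (Lemma 13) and the properties of $\Psi$ (Lemma 14) used below.

## A Proofs of the lower bounds

**Preliminaries.** We realize each Gaussian sample as the unit-time increment of a Brownian motion with the corresponding drift. Sample counts then grow continuously, and the analysis may stop in the middle of a sample. We use Girsanov's formula and the Burkholder–Davis–Gundy (BDG) inequality: $\mathbb E\sup_tX_t^4\lesssim\mathbb E\langle X\rangle_\infty^2$ for a continuous martingale $X$ starting at $0$.

### A.1 Lower bound in Theorem 1

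Precede the algorithm by a random relabelling of each arm's constraints. The result is $\delta$-correct and has expected cost $\overline{\mathbb E}_\nu[\tau]$. It is also *symmetric*: permuting an arm's margins permutes the law of the run.

Lemmas 6–9 concern one fixed arm of a symmetric algorithm. Write $\mathbb P_y$ for the law when that arm has margins $y$, which may have zero entries. Let $N_k(t)$ count the samples of its constraint $k$ by time $t$, and let $N_k=N_k(\infty)$. All other sample sequences and the internal randomness belong to the initial $\sigma$-field.

**Strategy.** Lemmas 6–8 show that sampling one constraint heavily forces work on all the others. Lemma 9 bounds what can be detected without such sampling.

**Lemma 6.** *If $0<t<\infty$, $t(y_j-y_k)^2\le1$ and $q\in\{1,2\}$, then $\mathbb E_y(N_j\wedge t)^q\lesssim\mathbb E_y(N_k\wedge t)^q$.*

*Proof.* Shrinking $t$ by a constant factor, assume $t(y_j-y_k)^2\le\eta$ for a small constant $\eta\le\frac12$. Let $\zeta\le\infty$ be the first time either count reaches $t$. Put $f_j=(N_j(\zeta)/t)^q$ and $f_k=(N_k(\zeta)/t)^q$.

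Let $y'$ exchange coordinates $j$ and $k$. Up to time $\zeta$, we have $\log(d\mathbb P_y/d\mathbb P_{y'})=X+V/2$, where $X$ is a $\mathbb P_y$-martingale with quadratic variation
$$V=(y_j-y_k)^2(N_j(\zeta)+N_k(\zeta))\le1.$$
Also $V^2\le2\eta^2(f_j+f_k)$. Symmetry and BDG give
$$\mathbb E_yf_j\le e\,\mathbb E_{y'}f_j+\mathbb P_y(X>\tfrac12)\le e\,\mathbb E_yf_k+C\eta^2\,\mathbb E_y(f_j+f_k).$$
For small $\eta$, this yields $\mathbb E_yf_j\lesssim\mathbb E_yf_k$. Finally, $(N_j\wedge t)^q\le t^q(f_j+f_k)$ and $t^qf_k\le(N_k\wedge t)^q$. ∎

**Lemma 7.** *Let $y_k<0$ and $h_k=y_k^{-2}$ for $k\in I$. If $\mathbb E_y(N_k/h_k\wedge1)^2\ge p>0$ for all $k\in I$, then $\sum_{k\in I}\mathbb E_yN_k\gtrsim p\,\Psi((h_k)_{k\in I})$.*

*Proof.* Assume the sum is finite, and put $\lambda_k=\mathbb E_yN_k/(ph_k)\ge1$. In each occupied scale, choose a representative minimizing $\lambda_k$. For $\lambda\ge1$, let $R$ be the set of representatives with $\lambda_k\le\lambda$. We claim $|R|\le e^{C\lambda}$.

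For $k\in R$, let $W_k=[h_k/(4\lambda),4\lambda h_k]$. Values of $N_k$ below $W_k$ contribute at most $p/4$ to $\mathbb E_y(N_k/h_k\wedge1)^2$. By Markov's inequality, so do values above $W_k$. Hence $\mathbb P_y(N_k\in W_k)\ge p/2$.

Let $a\in R$ minimize $h_a$, and let $y^0$ be $y$ with coordinate $a$ set to zero. Exchanging coordinates $a$ and $k$ of $y^0$ gives a law whose divergence from $\mathbb P_y$ is at most
$$\tfrac12\big(y_k^2\,\mathbb E_yN_k+(y_a-y_k)^2\,\mathbb E_yN_a\big)\le p\lambda.$$
By Lemma 13 and symmetry, $\mathbb P_{y^0}(N_a\in W_k)\ge\frac p2e^{-1-2\lambda}$ for every $k\in R$.

Each point lies in $O(\lambda)$ of these windows, and all of them lie in $[h_a/(4\lambda),\infty)$. Markov's inequality and Lemma 13 give
$$\mathbb P_{y^0}\big(N_a\ge h_a/(4\lambda)\big)\le8\lambda^2p+\lambda p.$$
Thus $|R|\lesssim\lambda^3e^{2\lambda}$, proving the claim.

The $j$-th smallest representative value is therefore at least $\max\{1,(\log j)/C\}$. Give its scale weight $1/(2j^2)$ in (9). This shows $\Psi((h_k)_{k\in I})\lesssim\sum_kh_k\lambda_k$. ∎

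Write $c_y$ for the function in (1) formed from margins $y$.

**Lemma 8.** *Let $0<n_0<\infty$. If $y_j=0$ and $y_k\le n_0^{-1/2}$ for all $k$, then $\mathbb E_y\,c_y(N_j\wedge n_0)\lesssim\sum_k\mathbb E_yN_k$.*

*Proof.* Put $U=N_j\wedge n_0$ and $h_k=(y_k^-)^{-2}$. Lemma 14(c) gives
$$c_y(U)\le2\Psi(h_k:h_k\le U)+2\sum_k(U\wedge h_k).$$
Lemma 6 with $t=n_0\wedge h_k$ gives $\mathbb E_y(U\wedge h_k)\lesssim\mathbb E_yN_k$, which handles the second term.

For integers $a\ge0$, let
$$I_a=\{k:2^{-a-1}<\mathbb P_y(U\ge h_k)\le2^{-a}\},\qquad\Psi_a=\Psi((h_k)_{k\in I_a}).$$
Lemma 6 with $q=2$ and $t=h_k$, followed by Lemma 7, gives $2^{-a}\Psi_a\lesssim\sum_{k\in I_a}\mathbb E_yN_k$.

Let $a^*$ be the largest $a$ for which some $k\in I_a$ has $h_k\le U$. If there is none, the first term vanishes almost surely. We have $\mathbb P_y(a^*=a)\le2^{-a}$. Apply Lemma 14(c) with weights $2^{-(a^*-b+1)}$ for $b\le a^*$:
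$$\mathbb E_y\Psi(h_k:h_k\le U)\le\sum_b\Psi_b\sum_{a\ge b}(a-b+2)2^{-a}=6\sum_b2^{-b}\Psi_b\lesssim\sum_k\mathbb E_yN_k.\qquad∎$$

**Lemma 9.** *Suppose the arm is sampled a bounded number of times. Let $y$ vanish on $J\ni j_0$, and let $z$ be positive on $J$ and zero elsewhere. Put $v_j=1\wedge z_j\sqrt{N_{j_0}}$. If the event $\mathcal E$ is invariant under relabelling constraints, then*
$$\mathbb P_{y+z}(\mathcal E)\le2\,\mathbb P_y(\mathcal E)+C\,\mathbb E_y\Big[\sum_{j\in J}v_j^4+\frac1{|J|}\Big(\sum_{j\in J}v_j\Big)^2\Big].$$

*Proof.* For $a,j\in J$, let $B_a(u)$ be the observed path of constraint $a$ in its own clock, and put
$$\rho_{aj}=z_j^{-2}\wedge\inf\{u:z_j|B_a(u)|\ge1\}.$$
For a permutation $\pi$ of $J$, let $Q_\pi$ give each $a\in J$ drift $z_{\pi(a)}$ until its clock reaches $\rho_{a\pi(a)}$, and drift zero afterwards. At time $t$, its density with respect to $\mathbb P_y$ is
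$$\prod_{a\in J}\exp\big(z_{\pi(a)}B_a(u_a)-z_{\pi(a)}^2u_a/2\big),\qquad u_a=N_a(t)\wedge\rho_{a\pi(a)}.$$
Each factor lies in $[e^{-3/2},e]$. Exchanging two values of $\pi$ thus changes the density by a factor of at most $e^5$. Under the uniform mixture $Q$ of the $Q_\pi$, the posterior probability of $\pi(a)=j$ is therefore always at most $e^5/|J|$.

Consequently, the posterior mean drift of $a$ at its own time $u$ lies between $0$ and $\frac{e^5}{|J|}\sum_jz_j\mathbf 1\{u<z_j^{-2}\}$. By Itô's formula, $\mathrm{KL}(\mathbb P_y\|Q)$ is half the $\mathbb P_y$-expected integral of the squared posterior drift. The counts $N_a$, $a\in J$, have the same law under $\mathbb P_y$. Minkowski's inequality then gives
$$\mathrm{KL}(\mathbb P_y\|Q)\lesssim\frac1{|J|}\mathbb E_y\int_0^{N_{j_0}}\Big(\sum_jz_j\mathbf 1\{u<z_j^{-2}\}\Big)^2du\le\frac1{|J|}\mathbb E_y\Big(\sum_jv_j\Big)^2.$$

The laws $Q_\pi$ and $\mathbb P_{y+z\circ\pi}$ agree on the event that $N_a\le\rho_{a\pi(a)}$ for all $a$. Under $Q$, the posterior probability that this event fails is at most
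$$F=\frac{e^5}{|J|}\sum_{a,j}\mathbf 1\{N_a>\rho_{aj}\}.$$
By symmetry and Lemma 13,
$$\mathbb P_{y+z}(\mathcal E)\le\mathbb E_Q[1\wedge(\mathbf 1_{\mathcal E}+F)]\le2\,\mathbb P_y(\mathcal E)+2\,\mathbb E_yF+2\,\mathrm{KL}(\mathbb P_y\|Q).$$
If $N_a>\rho_{aj}$, then either $z_j^2N_a\ge1$, or $z_j|B_a|$ reaches $1$ by its own time $N_a\wedge z_j^{-2}$. By BDG this has probability $\lesssim\mathbb E_yv_j^4$. Hence $\mathbb E_yF\lesssim\sum_j\mathbb E_yv_j^4$. ∎

**Case A: $i\ne i^\star$.** Suppose arm $i$ receives at most $\eta D_i/4$ samples in expectation, for a small constant $\eta$. Abort the algorithm if it is about to exceed $\eta D_i$ samples of this arm. Let $\mathcal E$ be the event that it returns $i^\star$ without aborting. Then $\mathbb P_\nu(\mathcal E)\ge0.65$.

Put $n_0=D_i/(2L)$ and $J=\{\ell\in V_i:\Gamma_{i\ell}<n_0\}$. Let $y$ be the margins of arm $i$ with those in $J$ set to zero, so that $c_y=c_i$. We first show that $\mathbb P_y(\mathcal E)\ge0.3$. This is clear if $J$ is empty.

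Otherwise fix $j_0\in J$, and put $U=N_{j_0}\wedge n_0$ and $z_\ell=x_{i\ell}$ on $J$. Then $v_\ell=1\wedge z_\ell\sqrt U$. For $\ell\in J$, (2) gives $S_{i\ell}\ge D_i/2$. If $U>0$, then $\Gamma_{i\ell}\le U/v_\ell^2$, so Lemma 14(b) gives
$$m_{i\ell}\le2c_i(\Gamma_{i\ell})/D_i\le R/v_\ell^2,\qquad R:=Cc_i(U)/D_i.$$
Thus the $m$-th largest $v_\ell$ is at most $1\wedge\sqrt{R/m}$, which also holds if $U=0$. It follows that $\sum v_\ell^4\le2R$ and $(\sum v_\ell)^2\le4|J|R$. Lemma 8 gives $\mathbb E_yR\lesssim\eta$. For small $\eta$, Lemma 9 now gives $\mathbb P_y(\mathcal E)\ge0.3$.

Next set the remaining positive margins of arm $i$ to zero, and raise its performance by $\Delta_i$. The divergence from $\mathbb P_y$ is at most
$$\tfrac12\eta D_i\max\{1/n_0,\Delta_i^2\}\le\eta L.$$
The new means are a limit of instances with answer $i$, so $\mathcal E$ has probability at most $\delta$ under them. Lemma 13 gives
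$$\eta L\ge0.3\log(0.3/\delta)-0.3\ge0.01L.$$
This is false for small $\eta$. So arm $i$ receives $\gtrsim D_i$ samples in expectation.

**Case B: $i=i^\star\le K$.** Setting $x_{i\ell}$ to zero gives a limit of instances with another answer. Hence $\mathbb EN_\ell\gtrsim\Gamma_{i\ell}L$. Making the same comparison only until $N_\ell$ reaches $\Gamma_{i\ell}/10$ gives
$$\mathbb P_\nu(\text{return }i^\star,\ N_\ell<\Gamma_{i\ell}/10)\le2\delta+0.1.$$
Thus $\mathbb P_\nu(N_\ell\ge\Gamma_{i\ell}/10)\ge0.6$. Lemma 7 with $p=0.006$ gives $\sum_\ell\mathbb EN_\ell\gtrsim\Psi((\Gamma_{i\ell})_\ell)$. Summing over the arms proves the lower bound. ∎

### A.2 Proof of Theorem 2

Average over the random assignment. Let $T_i$ be the expected number of samples of the arm holding row $i$. Let $z_{ik}$ be the expected number of those samples taken from constraints in $V_k$. We claim
$$z_{ik}+z_{ki}\gtrsim\varepsilon^{-2}\qquad(i,k\in I).\tag{6}$$
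Changing the violations in row $i$ to $-\varepsilon$ changes the answer, so Lemma 13 proves the case $i=k$.

For $i\ne k$, condition on the positions of all other rows. Two arms $a,a'$ remain. Let $P$ be the law when $a$ holds row $i$, and $P'$ the law when it holds row $k$. Keep four counters, for the samples of $a$ or $a'$ in $V_i$ or $V_k$. Let $\zeta$ be the first time one reaches $0.01\varepsilon^{-2}$.

Let $O$ be the event that counter $(a,V_k)$ or $(a',V_i)$ reaches this value at $\zeta$. Define $O'$ likewise from the other two counters, so that $O\cup O'=\{\zeta<\infty\}$.

Up to time $\zeta$, removing the violations in row $i$ costs divergence at most $0.02$. So $P(\zeta<\infty)\ge1-3\delta-0.04$. Also $\mathrm{KL}(P\|P')\le0.08$ up to $\zeta$, so $P(O')\le2P'(O')+0.16$. Therefore $P(O)+2P'(O')\ge0.5$. The counters defining $O$ under $P$, and those defining $O'$ under $P'$, are the ones counted by $z_{ik}+z_{ki}$. This proves (6).

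For $U\subseteq I$, let $n(U)$ be the largest number of rows in $U$ violating one common constraint. Summing (6) gives
$$|U|^2\varepsilon^{-2}\lesssim\sum_{i,k\in U}z_{ik}\le n(U)\sum_{i\in U}T_i.$$

Order the constraints greedily, each time taking one violated by the most uncovered rows. Write $T_{(1)}\ge T_{(2)}\ge\cdots$ for the sorted values. When $u$ rows remain, apply the last inequality to the $\lceil u/2\rceil$ of them with smallest $T_i$. The greedy step then covers $n$ rows, where
$$u/n\lesssim\varepsilon^2T_{(\lceil u/2\rceil)}.$$
This step adds $u$ to the cost of the ordering. Charge $u/n$ to each of the integers $u,u-1,\dots,u-n+1$. Every $u'\in[|I|]$ is charged once, by $\lesssim\varepsilon^2T_{(\lceil u'/2\rceil)}$. Hence $\mathrm{MSC}(I)\lesssim\varepsilon^2\sum_iT_i$. ∎

### A.3 The lower bound involving $T^\star$

Let $n_{i\ell}$ be the expected sample counts divided by $\log\frac1{2.4\delta}$. Setting one margin of $i^\star$ to zero gives $n_{i^\star\ell}\ge2\Gamma_{i^\star\ell}$ by Lemma 13.

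For $i\ne i^\star$, set its positive margins to zero. If $\Delta_i>0$, also move the performances of $i$ and $i^\star$ to their average weighted by the counts. Lemma 13 gives the $i$-th constraint of (3), with $u=n_{i^\star0}$, $v_i=n_{i0}$ and $w_i=\sum_{\ell\ge1}n_{i\ell}$. So $\sum n_{i\ell}\ge T^\star$. ∎

### A.4 Proof of Proposition 5

Let arm $j$ have performance $1-j/K$, first margin $\gamma_j=2^{-K-j}$, and all other margins $-\gamma_j$. No arm is feasible, so the symmetrized algorithm returns some $k\in[K]$ with probability at most $0.1/K$.

Obtain $\nu$ by changing the first margin of arm $k$ to $-\gamma_k$. Its answer is $k$. We have $D_j\lesssim N\gamma_j^{-2}$ for $j<k$, and $D_j\lesssim K^2/(j-k)^2$ for $j>k$. Hence $\mathcal C_{0.1}(\nu)\asymp N\gamma_k^{-2}$, and $\mathcal C_{0.1}(\nu)\ge N$.

By symmetry, the changed constraint receives at most $\overline{\mathbb E}_\nu[\tau]/N$ samples in expectation under $\nu$. Lemma 13 gives
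$$2\gamma_k^2\,\overline{\mathbb E}_\nu[\tau]/N\ge0.9\log(9K/e).\qquad∎$$

## B Proofs of the upper bounds

Sections B.1 and B.2 analyse the loop in Algorithm 1. Section B.3 adds the pilot and completes the proof of Theorem 3.

### B.1 Proof of correctness

Suppose $q\ne i^\star$. If $q$ is an infeasible arm, fix one of its violated constraints. That task passes with probability at most $\sum_r\alpha_r$.

Otherwise $i^\star\le K$, and $q$ is either $K+1$ or an arm of lower performance. The task of $i^\star$ then passes with probability at most $2\sum_r\alpha_r$.

In both cases Certify accepts with probability at most $2\alpha$. Since $t_q$ takes at most two values, the loop errs with probability at most
$$2\sum_{j\ge1}\frac{2\delta}{16j^2}<\frac\delta2.$$

### B.2 Upper bound on the sample complexity

For a race, fix a value $v$, a reference item, and a set of bad items. Imagine running it for all $B$ samples. Let $\mathcal F$ be the event that the reference index falls below $v$. Until that happens, no item with index below $v$ is probed. If $Z$ counts the samples spent on bad items until then,
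$$\mathbb P(\text{a bad item is returned})\le\mathbb P(\mathcal F)+\mathbb EZ/B.\tag{7}$$

**Lemma 10.** *There is $C_1\ge576$ with the following property. If a rule's budget is at least $C_1$ times its price for $(i,\ell)$, then with probability at least $0.9$ it proposes a constraint of margin at least $x_{i\ell}/2$.*

*Proof.* Only random rules need proof. Put $v=x_{i\ell}$, and call $k$ bad if $x_{ik}<v/2$. With probability at least $1-e^{-5}$, the set $J$ contains a reference constraint of margin at least $v$.

Put $\psi=\Psi((v-x_{ik})^{-2}:k\in J\text{ bad})$. For bad $k$,
$$(v-x_{ik})^{-2}\le4\big(\Gamma_{i\ell}\wedge(x_{ik}^-)^{-2}\big).$$
Lemma 14(b) and concavity of $\Phi$ in (9) give $\mathbb E\psi\lesssim2^{-a}c_i(\Gamma_{i\ell})$. So with probability at least $0.99$, $\psi$ is at most a constant times the price. It suffices to show that, given a reference and $B\ge C\psi$, Pick$(J,B)$ returns a bad item with probability at most $0.02$.

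A reference probe returns less than $v$ with conditional probability at most $e^{-\lambda}\le j4^r/(100B)$. Whether it will finish within $B$ samples is known when it starts. The reference is probed at most once per level, and every level-$r$ probe takes at least $4^r$ samples. So the values $j4^r$ of the completed reference probes sum to at most $B$. Hence $\mathbb P(\mathcal F)\le0.01$.

For bad $k$, let $r_k=\lceil\log_2(2/(v-x_{ik}))\rceil$. At each level $r\ge r_k$, its index stays at least $v$ with probability at most $0.01$. Let $W_r$ be $4^r$ times the expected number of level-$r$ probes counted in $Z$. Then
$$W_r\le\sum_{k\in J\text{ bad}}4^r\min\{1,100^{r_k-r}\}.$$
Lemma 14(a) gives $\Phi(W)\lesssim\psi$.

Probe sizes do not increase with $j$. So any $n$ probes at level $r$ together cost
$$\lesssim4^r\sum_{j\le n}\log\Big(e+\frac B{j4^r}\Big)\lesssim f(n4^r),\qquad f(w)=w\log(e+B/w).$$
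The function $f$ is increasing and concave. Therefore
$$\mathbb EZ\lesssim\sum_rf(W_r)\le\Phi(W)+f\Big(\sum_rW_r\Big)\lesssim f(\psi).$$
For $B/\psi$ above a universal constant, $\mathbb EZ\le B/100$. Now apply (7). ∎

Fix a level $r$ and a library. Call a constraint *weak* if its margin is below $\varepsilon_r$. Call an action $(s,j)$ *adequate* for arm $i$ if, for some $\ell$ with $x_{i\ell}\ge4\varepsilon_r$, the budget $2^j\beta$ is at least $C_1$ times the price of $s$ for $(i,\ell)$.

**Lemma 11.** *Consider an adaptively chosen sequence of $n_{\rm call}\le K$ calls to Test at this level.*

*(a) A call for which some action $(s,0)$ is adequate selects a weak constraint with conditional probability at most $0.024$.*

*(b) Fix an action $(s,j)$. The expected number of calls for which it is adequate and which select a weak constraint is at most*
$$0.012\,\frac{2^j\beta}{b}\,\big(\mathbb En_{\rm call}+A\log A\big).$$

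*Proof.* A weak proposal survives each doubling round with probability at most $e^{-4.5}$. So it uses at most $2n$ samples in expectation. The rule itself uses at most $n$, and it is run with probability $2^{-j}$. Each step therefore takes at most $3\beta$ samples from weak constraints in conditional expectation. Given the history before a call,
$$\mathbb P(\text{a weak constraint is selected})\le\frac{3\beta\,\mathbb E[\text{number of steps}]}{1000b}.\tag{8}$$

Suppose an adequate action is run. Every price for $(i,\ell)$ is at least $\Gamma_{i\ell}$. By Lemma 10, with probability at least $0.9$ the proposal has margin at least $\max\{2\varepsilon_r,12/\sqrt n\}$. This exceeds every threshold in the step by at least $3/\sqrt n$. Such a proposal is ever dropped with probability at most $\sum_{u\ge0}e^{-4.5\cdot2^u}<0.02$. Hence a step that draws an adequate action $(s,j)$ is the last step with probability at least $0.8\cdot2^{-j}$.

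(a) Each step draws $(s,0)$ with probability at least $1/(3M)$, so there are at most $4M$ steps in expectation. Adequacy forces $\beta\ge2$, and hence $\beta\le2b/M$. Apply (8).

(b) Write $p$ for the weight of $(s,j)$. Each call lowers $\log p$ by $\log(1+1/A)\le1/A$ through normalization. If $(s,j)$ is rewarded, it also raises $\log p$ by
$$\log\Big(1+\frac1{Ap}\Big)\ge\frac{1/A}{p+1/A}.$$
Each step draws $(s,j)$ with probability at least $(p+1/A)/3$. So whenever $(s,j)$ is adequate, a step contributes an expected raise of at least $0.8\cdot2^{-j}/(3A)$.

The potential $\log p$ starts at $-\log A$ and never exceeds $0$. All raises therefore sum to at most $\log A+n_{\rm call}/A$. The expected number of steps in calls for which $(s,j)$ is adequate is thus at most $4\cdot2^j(\mathbb En_{\rm call}+A\log A)$. Sum (8) over those calls. ∎

In Nominate, take $i^\star$ as the reference, with $v=\mu_{i^\star0}$ if $i^\star\le K$ and $v=-1$ otherwise.

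**Lemma 12.** *Run Certify$(i^\star,\alpha)$ without a sample limit, or run the race in Nominate without a limit until the reference index falls below $v$. The expected number of samples spent on tasks or probes of arms $i\ne i^\star$ is*
$$\lesssim\sum_{i\ne i^\star}d_i(\alpha)+M_\sigma\log^3(2M_\sigma)|\sigma|.$$

*Proof.* Let $n_r$ be the expected number of these arms handled at level $r$. The cost is $\lesssim\sum_r2^rn_r$. An arm is *finished* when its task passes or its index falls below $v$, and it is then never handled again.

Call level $r$ *ripe* for $i$ if $2^r\ge C_2d_i(\alpha)$, where $C_2\ge2C_1$ is large. For $2^r\ge h\ge1$ we have $\log(r+2)\lesssim\log\log(16h)+\log(2^r/h)$. Hence $2^r\ge C_2\Lambda_\alpha(h)$ implies $4\varepsilon_r\le h^{-1/2}$. At a ripe level there are three cases, according to the term attaining $d_i(\alpha)$.

*Performance.* Here $\Delta_i\ge4\varepsilon_r$, so the arm finishes with probability at least $0.99$.

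*The term $\kappa_{i\ell}S_{i\ell}$.* Random rule $0$ has price $m_{i\ell}S_{i\ell}$, and random rule $\lfloor\log_2m_{i\ell}\rfloor$ has price at most $2S_{i\ell}$. So one of the first two libraries has an adequate action with $j=0$, and Lemma 11(a) applies.

*The term $t_\sigma(i,\ell)$.* Use the library of size $M=M_\sigma$. Consider the longest prefix of $\sigma$ with total budget at most $b/C_1$. It contains an entry $(s,u)$ whose budget $u$ covers the price for $(i,\ell)$. If $C_1u\le\beta$, Lemma 11(a) applies.

Let $\sigma_r$ consist of the entries of this prefix with $C_1u>\beta$, and let $u_r\le b/C_1$ be their total budget. Each has an action $(s,j)$ with $C_1u\le2^j\beta<2C_1u$, which is adequate for the ripe arms served by that entry. Arm $i^\star$ adds at most one call at this level. By Lemma 11(b), the expected number of these arms that select a weak constraint is at most
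$$0.024\,\frac{C_1u_r}b\,(n_r+1+A\log A)\le0.024\,n_r+C_1u_r2^{-r}(1+A\log A).$$

If the selected constraint is not weak, the arm is flagged with probability at least $0.99$. Combining the cases,
$$n_{r+1}\le|\{i\ne i^\star:2^r<C_2d_i(\alpha)\}|+0.1\,n_r+C_1u_r2^{-r}(1+A\log A).$$
Multiply by $2^{r+1}$ and sum up to a finite level. Absorb the $n_r$ terms on the left, and then let the level grow. Since $n_0\le\sum_id_i(\alpha)$,
$$\sum_r2^rn_r\lesssim\sum_id_i(\alpha)+(1+A\log A)\sum_ru_r.$$
An entry belongs to $\sigma_r$ only if $C_1u\le2^r<C_1Mu$. So $\sum_ru_r\le|\sigma|\log_2(2M)$. Finally, $1+A\log A\lesssim M\log^2(2M)$. ∎

**Cost of the loop.** In Nominate, $\mathbb P(\mathcal F)\le2\sum_r\alpha_r<0.02$. If $i^\star\le K$, item $K+1$ contributes at most one sample to $Z$. By (7) and Lemma 12, Nominate$(2^k)$ returns $i^\star$ with probability at least $0.95$ once $2^k\ge CG(\delta)$.

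In Certify$(i^\star,\alpha)$, constraint $\ell$ passes with probability at least $0.99$ at each level with $2^r\ge C_2\Lambda_\alpha(\Gamma_{i^\star\ell})$. Together with Lemma 12, this bounds the expected cost by $CG(\alpha)$.

Now take $\alpha=\delta/(16j^2)$. Separating the cases $h\ge2^{j/2}$ and $h<2^{j/2}$ gives
$$\Lambda_\alpha(h)\lesssim\Lambda_\delta(h)+2^{j/2}\log(16j^2).$$
Since $t_{i^\star}2^j\le2^k$, it follows that
$$G(\alpha)\lesssim G(\delta)+2^k\,2^{-j/2}\log(16j^2).$$
Also $G(\delta)\ge t_{i^\star}$, so $2^k\ge CG(\delta)$ forces $j\ge\log_2C-1$. For large $C$, Markov's inequality shows that certification ends within $2^k$ samples with probability at least $0.95$.

Every stage with $2^k\ge CG(\delta)$ thus stops the loop with conditional probability at least $0.9$. Stage $k$ takes at most $2^{k+1}$ samples. So the loop has expected cost $\lesssim G(\delta)$.

### B.3 The pilot

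Put $\xi=L^{-1/8}$ and $L'=\log(2/\delta)$. Skip the pilot unless $\xi\le1/(100K(N+1))$.

Sample every distribution $\lceil\xi^{-4}\rceil$ times, at total cost at most $L^{5/8}$. Let $q$ be the empirical answer and $\ell_i$ the empirically largest constraint of arm $i$, breaking ties arbitrarily. Form the reduced gaps
$$\tilde\gamma_\ell=(-\hat x_{q\ell}-3\xi)^+,\qquad\tilde\Delta_i=(\hat\mu_{q0}-\hat\mu_{i0}-3\xi)^+,\qquad\tilde g_i=(\hat x_{i\ell_i}-3\xi)^+.$$
If $q=K+1$, omit the $\tilde\gamma_\ell$ and put $\tilde\Delta_i=0$. Solve (3) with answer $q$ and these gaps. If its value $\tilde T$ exceeds $1/\xi$, or it is infeasible, give no answer.

Otherwise let $(u,v,w)$ be a minimizer, and take the following fresh samples:

- $\lceil2L'/\tilde\gamma_\ell^2\rceil$ of each constraint $(q,\ell)$;
- $\lceil uL'\rceil$ of $(q,0)$;
- $\lceil v_iL'\rceil$ of $(i,0)$ and $\lceil w_iL'\rceil$ of $(i,\ell_i)$, for each $i\ne q$.

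Bars denote the new empirical values. With $s_i=uv_i/(u+v_i)$, put
$$Y_i=s_i\tilde\Delta_i(\bar\mu_{q0}-\bar\mu_{i0})+w_i\tilde g_i\bar x_{i\ell_i},\qquad I_i=s_i\tilde\Delta_i^2+w_i\tilde g_i^2\ge2,$$
omitting terms with coefficient zero. Answer $q$ if $\bar x_{q\ell}<-\tilde\gamma_\ell$ for all $\ell$ and $Y_i>I_i$ for all $i\ne q$.

**Error.** Given the first batch, $Y_i$ is sub-Gaussian with variance proxy $I_i/L'$. If $q$ is an infeasible arm, a fixed violated constraint passes with probability at most $e^{-L'}$. For any other wrong $q$, the statistic $Y_{i^\star}$ has nonpositive mean. It passes with probability at most $e^{-I_{i^\star}L'/2}\le e^{-L'}$. So the pilot errs with probability at most $\delta/2$, and Algorithm 1 is $\delta$-correct.

**Cost.** Let $\mathcal G$ be the event that all first-batch errors are at most $\xi$. Then
$$\mathbb P(\mathcal G^c)\le\xi^{-1}e^{-\xi^{-2}/2}\le\xi^2.$$
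The second batch, if taken, costs at most $\tilde TL'+K(N+1)$, with $\tilde T\le1/\xi$. So its expected cost on $\mathcal G^c$ is $O(\xi L)$.

If $H\ge1/\xi$, then $\tilde T\le H$ whenever the second batch is taken. Otherwise all the gaps $|x_{i^\star\ell}|$ and $\max(\Delta_i,g_i)$ exceed $\sqrt\xi\ge10\xi$. On $\mathcal G$ we then have $q=i^\star$, and reduction lowers each gap by at most $5\xi$, so $\tilde T\le32H$. The pilot therefore has expected cost $\lesssim HL\le G(\delta)$. This proves (4).

**The limit $\delta\to0$.** Fix the instance. On $\mathcal G$, for small $\delta$, we have $q=i^\star$ and $\tilde T\le(1+o(1))T^\star\le1/\xi$. Each positive reduced gap is at least $\xi$ below the quantity it estimates, and that quantity is at most $1$. Thus $Y_i$ has conditional mean at least $(1+\xi)I_i$, and $-x_{q\ell}\ge(1+\xi)\tilde\gamma_\ell$.

Each check therefore fails with probability at most $e^{-\xi^2L'}\to0$. The loop is reached with probability $o(1)$ and then has expected cost $O(L)$. This proves (5). ∎

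### B.4 Upper bound in Theorem 1

Here the algorithm may depend on $\nu$, but not on its relabelling. It certifies $i^\star$ using the following tasks.

*A constraint $\ell$ of $i^\star$.* Let $p$ attain the minimum in (9) for the list $(\Gamma_{i^\star\ell})_\ell$, and let $p'$ be as in the proof of Lemma 14(a). For $r=0,1,\dots$, take $\lceil8\cdot4^r\log(2/(\delta p'_r))\rceil$ samples. Pass if the empirical margin is below $-2^{-r-1}$.

A violated constraint passes with probability at most $\delta/2$. On $\nu$, each round with $4^r\ge\Gamma_{i^\star\ell}$ passes with probability at least $0.95$. If $\Gamma_{i^\star\ell}$ has scale $s$, the expected cost is $\lesssim\Gamma_{i^\star\ell}(L+\log(e/p_s))$. These costs sum to $\lesssim\theta L+\Psi((\Gamma_{i^\star\ell})_\ell)$.

*An arm $i\ne i^\star$.* Make attempts $t=1,2,\dots$, with $L_t=\log(2^{t+1}/\delta)$.

- If $D_i=\phi_iL$, take $\lceil C\phi_iL_t\rceil$ samples of both performances. Pass if $i^\star$ leads by more than $\Delta_i/2$.
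- Otherwise let $\ell$ attain $D_i$, and run random rule $\lfloor\log_2m_{i\ell}\rfloor$ with budget $\lceil2C_1S_{i\ell}\rceil$. Sample its proposal $\lceil C\Gamma_{i\ell}L_t\rceil$ times. Pass if the empirical margin exceeds $x_{i\ell}/4$.

On any relabelling of $\nu$, attempt $t$ costs $\lesssim tD_i$ and passes with probability at least $0.8$. On an instance whose answer is $i$, the task passes with probability at most $\delta/2$.

As in B.1, a wrong certification has probability at most $\delta/2$. To ensure stopping on other instances, alternate samples with Algorithm 1 at confidence $\delta/2$, and return the first answer. The result is $\delta$-correct and costs $\lesssim\mathcal C_\delta(\nu)$ on every relabelling of $\nu$. ∎

## C Some useful results

**Lemma 13.** *(a) Up to a possibly infinite stopping time $\zeta$, the laws of a run under Gaussian means $\mu$ and $\mu'$ have divergence at most $\frac12\sum_{i,\ell}(\mu_{i\ell}-\mu'_{i\ell})^2\,\mathbb E_\mu N_{i\ell}(\zeta)$.*

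*(b) Let $\mathrm{KL}(P\|Q)\le d$ and $0\le f\le1$, and put $a=\mathbb E_Pf$ and $b=\mathbb E_Qf$. Then*
$$d\ge\mathrm{kl}(a,b)\ge a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2.$$
*Hence $a\le2b+2d$ and $b\le2a+2d$. If $a\ge p>0$, then $b\ge pe^{-1-d/p}$. If $a\ge1-\delta$ and $b\le\delta$, then $d\ge\log\frac1{2.4\delta}$.*

*(c) If $\mu'$ is a limit of Gaussian instances whose answer is not $q$, a $\delta$-correct algorithm returns $q$ under $\mu'$ with probability at most $\delta$.*

*Proof.* Part (a) is the chain rule (Kaufmann et al. 2016, Lemma 1), or Girsanov's formula in continuous time, applied at finite horizons and passed to the limit. Part (b) follows from data processing and $\log t\le t-1$; its last claim is in the same reference. For (c), the probability of returning $q$ within $n$ rounds is continuous in the means, so it is at most $\delta$ under $\mu'$. Let $n\to\infty$. ∎

For a nonnegative summable sequence $w$, define
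$$\Phi(w)=\sum_rw_r\log\frac{e\sum_sw_s}{w_r}=\min\Big\{\sum_rw_r\log\frac e{p_r}:\ p_r\ge0,\ \sum_rp_r\le1\Big\}.\tag{9}$$
The equality is Gibbs' inequality. It shows that $\Phi$ is increasing, concave and positively homogeneous. By definition, $\Psi(h)=\Phi(w(h))$, where $w(h)$ lists the sums of $h$ by scale.

**Lemma 14.** *(a) If $w'_r\lesssim\sum_s2^{-|r-s|}w_s$ for all $r$, then $\Phi(w')\lesssim\Phi(w)$.*

*(b) If $h\le\lambda h'$ entrywise, then $\Psi(h)\lesssim\lambda\Psi(h')$.*

*(c) If $h$ is a sublist of the concatenation of lists $h^b$, and $q_b>0$ satisfy $\sum_bq_b\le1$, then $\Psi(h)\le\sum_b(1+\log(1/q_b))\Psi(h^b)$.*

*Proof.* (a) Let $p$ be optimal for $w$, and put $p'_r=\frac13\sum_s2^{-|r-s|}p_s$. Then $\sum_rp'_r\le1$, and $\log(1/p'_r)\le\log(3/p_s)+|r-s|$ for every $s$. Use $p'$ in (9) and sum over $r$ first.

(b) Multiplying a list by a power of $4$ multiplies $\Psi$ by the same power, so we may assume $\lambda=1$. Then $w_r(h)\le4\sum_{s\ge r}4^{r-s}w_s(h')$, and (a) applies.

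(c) Use $\sum_bq_bp^b$ in (9), where $p^b$ is optimal for $h^b$. ∎
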